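\documentclass[preprint]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage{amssymb, amsthm, mathtools}
\usepackage{bm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\hat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bDt}{\tilde{\mathbf{D}}}
\newcommand{\bK}{\bm{K}}
\newcommand{\ba}{\bm{\alpha}}
\newcommand{\Err}{\mathcal{E}}

\begin{document}
\begin{frontmatter}
\title{Score Matching with Random Fourier Features:\\ a Short Proof of a Corrected Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

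\begin{abstract}
Random Fourier Features make score matching in the kernel exponential family cheap to compute.
Tsimboy, Kapushev, Burnaev and Oseledets stated a high-probability bound on the mean squared distance between the resulting estimator and the exact kernel estimator.
We show that this bound is false as printed: it fails for a Gaussian kernel and Gaussian data in high dimension.

We then give a half-page proof of a corrected bound in the same setting, namely a uniform base density and a spectral measure with finite sixth moment.
There are two corrections.
The first and second derivatives are exchanged in one moment matrix, which changes nothing in dimension one, and an extra factor appears when the regularization parameter is below an explicit threshold.
Our counterexample shows that a statement covering all dimensions needs both.
Above the threshold the original constants are kept.
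The corrected bound holds for every sample and at every test point, and its proof uses no concentration inequality and no perturbation of matrix inverses.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Score matching~\cite{Hyvarinen} fits a density through the gradient of its logarithm, so the normalizing constant is never computed.
In the kernel exponential family the regularized estimator is explicit~\cite{KEF}, but $n$ observations in dimension $d$ lead to a linear system of size $nd$.
Cheaper estimators use kernels centered at a subsample~\cite{NystromKEF, Yuan} or $m$ Random Fourier Features (RFF)~\cite{RFF, Strathmann}.
The accuracy of RFF has been studied in detail for regression~\cite{Rudi} and for the approximation of kernel derivatives~\cite{Szabo}.

Tsimboy, Kapushev, Burnaev and Oseledets~\cite{Source} extended the RFF estimator to denoising score matching.
Their Theorem~1 bounds the mean squared distance between the RFF solution and the exact solution of the noise-free problem.
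Their argument splits the difference into four terms, applies the resolvent identity and the matrix Bernstein inequality, and expands fourth moments of the feature matrices.
We know of no other argument for this bound.
The closest earlier result is that of Wang~\cite{Wang}, who treats kernel ridge regression with the same concentration step and similar moment expansions.
Pointwise bounds for regression, based on the resolvent identity, appear in~\cite{Cortes, Schneider}.

Another approach writes a function as an integral over features and compares it with the Monte-Carlo version of that integral.
It was used by Rahimi and Recht~\cite{Sinks}, and Lanthaler and Nelsen~\cite{Lanthaler} showed that it removes matrix concentration from the analysis of regression.
Related sampling arguments have recently been applied to linear operator equations~\cite{Chen, Filipovic}.
We combine this comparison with the classical error analysis of quadrature methods for integral equations~\cite{Atkinson}, in which the exact solution is substituted into the discretized equation.
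Neither idea is ours.

\paragraph{Contribution}
Theorem~1 of~\cite{Source} cannot be proved as printed, because it is false in high dimension (Proposition~\ref{prop:counter}).
We prove a corrected version under the same moment assumption (Theorem~\ref{thm:main}).
It replaces the matrix $\bD_2$ of~\cite{Source} by a matrix $\bDt_2$, equal to $\bD_2$ when $d = 1$, and multiplies the bound by $\max\{1, 2/\tau\}$.
Here $\tau = \lambda n(\varepsilon + 1/m)$, where $\lambda$ is the regularization parameter and $\varepsilon$ is the accuracy parameter of~\cite{Source}.
The counterexample shows that neither change can be dropped in general.
In other respects the result is stronger than the original claim: it is pointwise and has no failure probability.
The proof subtracts two linear equations, completes a square, and uses the variance of a sample mean.

Section~\ref{sec:background} fixes the notation and recalls the claim of~\cite{Source}.
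Section~\ref{sec:main} states and discusses our results, and Section~\ref{sec:conclusion} concludes.
Both proofs are in \ref{sec:technical}.

\section{Background}
\label{sec:background}

\subsection{Score matching in the kernel exponential family}
Let $\x_1, \ldots, \x_n \in \R^d$ be the observations and let $\mathcal{H}$ be the Reproducing Kernel Hilbert Space of a smooth kernel $k$.
As in the error analysis of~\cite{Source}, the base density is uniform, so it does not enter the loss.
For $\lambda > 0$ the exact solution $f_n^*$ minimizes
\begin{equation}
\label{eq:loss}
    \frac{1}{n}\sum_{a = 1}^n \left[\Delta f(\x_a) + \frac12\|\nabla f(\x_a)\|^2\right] + \frac{\lambda}{2}\|f\|_{\mathcal{H}}^2 .
\end{equation}
Vectors in $\R^{nd}$ are indexed by pairs $(a, i)$.
Let $\partial^p\bm{k}(\x)$ have entries $\partial_i^p k(\x_a, \x)$, and let $\partial^p\partial^q\bK$ have entries $\partial_i^p\partial_{d + j}^q k(\x_a, \x_{a'})$, where $\partial_{d+j}$ acts on the second argument.
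Put $t = \lambda n$.
The minimizer is~\cite[Theorem~5]{KEF}
\begin{equation}
\label{eq:solution}
    f_n^*(\x) = \frac{\partial\bm{k}(\x)^\top\ba - \partial^2\bm{k}(\x)^\top\one}{t},
    \qquad
    \ba = (\partial\partial\bK + t\bI)^{-1}\partial\partial^2\bK\one .
\end{equation}
This is the formula analyzed in~\cite[Appendix~A.3]{Source}, and it may be taken as the definition of $f_n^*$.

\subsection{Random Fourier Features}
A random feature and its kernel are
\[
    \phi(\x) = \kappa\cos(\w^\top\x + b), \qquad k(\x, \y) = \E[\phi(\x)\phi(\y)],
\]
where $\w$ follows the spectral measure, $b$ is independent and uniform on $[0, 2\pi]$, and $\E$ is the expectation over $(\w, b)$.
The main text of~\cite{Source} has $\kappa = \sqrt{2}$, while its appendix uses $\kappa = 1$.
To cover both we allow any $1 \leq \kappa \leq \sqrt{2}$.

Draw $m$ independent copies $(\w_j, b_j)$ of $(\w, b)$.
We write $\Eh g = \frac1m\sum_{j} g(\w_j, b_j)$ for the average over them, and $\E_{\bm W}$ for the expectation over the whole draw.
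The RFF solution $f_{n, m}^*$ is~\eqref{eq:solution} for the kernel $\Eh[\phi(\x)\phi(\y)]$.

The derivatives of a single feature, denoted by $\partial\bm{\phi}$ and $\partial^2\bm{\phi}$ in~\cite{Source}, are
\[
    \bu = \big(\partial_i\phi(\x_a)\big)_{a, i}, \qquad
    \bv = \big(\partial_i^2\phi(\x_a)\big)_{a, i}.
\]
We also set $s = \one^\top\bv$ and
\[
    \bD_1 = \E\big[\|\bu\|^2\bu\bu^\top\big], \quad
    \bD_2 = \E\big[\|\bv\|^2\bu\bu^\top\big], \quad
    \bDt_2 = \E\big[\|\bu\|^2\bv\bv^\top\big].
\]
In~\cite{Source} the matrices $\bD_1$ and $\bD_2$ are assumed to be finite.
Since
\begin{equation}
\label{eq:phase}
    \E_b\big[\cos^2(b + \beta)\cos^2(b + \gamma)\big]
    = \tfrac14 + \tfrac18\cos(2\beta - 2\gamma) \in \big[\tfrac18, \tfrac38\big],
\end{equation}
the common trace of $\bD_2$ and $\bDt_2$ lies between two positive multiples of $\E\|\w\|^6$.
The assumption is therefore equivalent to $\E\|\w\|^6 < \infty$.
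It lets us differentiate under the expectation, which gives
\begin{equation}
\label{eq:moments}
\begin{gathered}
    \partial\bm{k}(\x) = \E[\bu\phi(\x)], \qquad
    \partial^2\bm{k}(\x)^\top\one = \E[s\phi(\x)], \\
    \partial\partial\bK = \E[\bu\bu^\top], \qquad
    \partial\partial^2\bK\one = \E[\bu s], \qquad
    \one^\top\partial^2\partial^2\bK\one = \E s^2 .
\end{gathered}
\end{equation}

\subsection{The original error bound}
Let the observations and a test point $\x$ be drawn independently from a density $p_0$.
The error
\[
    \Err = \E_{\x}\E_{\bm W}\big(f_{n, m}^*(\x) - f_n^*(\x)\big)^2
\]
is a function of the sample.
For $\varepsilon > 0$ and a matrix $\bD$ define
\[
    B(\bD) = \frac{2}{t^2 m}\Big[
        \ba^\top\partial\partial\bK\ba + \one^\top\partial^2\partial^2\bK\one
        + \Big(\varepsilon + \frac1m\Big)\big(\ba^\top\bD_1\ba + \one^\top\bD\one\big)
    \Big].
\]
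In this notation Theorem~1 of~\cite{Source} claims that, for $\delta \in (0, 1)$,
\begin{equation}
\label{eq:claim}
    n \geq \frac{8}{3\varepsilon^2}\log\frac{m}{\delta}
    \quad\Longrightarrow\quad
    \mathbb{P}\big(\Err \leq B(\bD_2)\big) \geq 1 - \delta .
\end{equation}

\section{Error Bounds for Score Matching with RFF}
\label{sec:main}
We first describe both solutions by their coefficients on the features, and then state the corrected bound and the counterexample.
Throughout,
\[
    \tau = t\Big(\varepsilon + \frac1m\Big) = \lambda n\Big(\varepsilon + \frac1m\Big).
\]

\subsection{Equation for the feature coefficients}
Consider the scalar function $\theta = (\bu^\top\ba - s)/t$ of $(\w, b)$.
By~\eqref{eq:solution} and~\eqref{eq:moments} we have $\E[\bu\theta] = (\partial\partial\bK\ba - \partial\partial^2\bK\one)/t = -\ba$, and hence
\begin{equation}
\label{eq:exact}
    f_n^*(\x) = \E[\theta\phi(\x)], \qquad t\theta + \bu^\top\E[\bu\theta] = -s .
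\end{equation}
The same computation with $\Eh$ in place of $\E$ gives a function $\hat\theta$ such that
\begin{equation}
\label{eq:rff}
    f_{n, m}^*(\x) = \Eh[\hat\theta\phi(\x)], \qquad t\hat\theta + \bu^\top\Eh[\bu\hat\theta] = -s .
\end{equation}
So the RFF solution comes from a Monte-Carlo discretization of the integral equation in~\eqref{eq:exact}.
The second derivatives appear only in the right-hand side $-s$, which cancels when the two equations are subtracted.

\subsection{Corrected bound and counterexample}

\begin{theorem}
\label{thm:main}
Let $\E\|\w\|^6 < \infty$, $\lambda > 0$ and $n, m \geq 1$.
For all points $\x_1, \ldots, \x_n, \x \in \R^d$,
\begin{align}
    \E_{\bm W}\big(f_{n, m}^*&(\x) - f_n^*(\x)\big)^2
    \leq \frac{2}{m}\,\E\left[\Big(1 + \frac{\|\bu\|^2}{t}\Big)\theta^2\right]
    \label{eq:first}\\
    &\leq \frac{2}{t^2 m}\left[\one^\top\partial^2\partial^2\bK\one
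        + \frac{2}{t}\big(\ba^\top\bD_1\ba + \one^\top\bDt_2\one\big)\right].
    \label{eq:second}
\end{align}
Consequently, for every sample, every $p_0$ and every $\varepsilon > 0$,
\begin{equation}
\label{eq:corrected}
    \Err \leq \max\{1, 2/\tau\}\, B(\bDt_2).
\end{equation}
If $d = 1$, then $\bDt_2 = \bD_2$.
\end{theorem}

The proof is in \ref{sec:proof_main}.
The next statement explains the two differences between~\eqref{eq:corrected} and~\eqref{eq:claim}.

\begin{proposition}
\label{prop:counter}
Fix $n, m \geq 1$, $\lambda, \varepsilon > 0$ and $\eta \in (0, 1)$.
For every sufficiently large $d$ there are a Gaussian kernel and a Gaussian density $p_0$ on $\R^d$ such that, with probability at least $1 - \eta$ over the sample,
\[
    \Err > \frac{m}{20}\,\max\left\{B(\bD_2),\ \frac{B(\bDt_2)}{1 + 2\tau m}\right\}.
\]
\end{proposition}

The construction is in \ref{sec:proof_counter}.

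\subsection{Discussion}
Take $\eta < 1 - \delta$ in Proposition~\ref{prop:counter}.
Then the conclusion of~\eqref{eq:claim} fails for every $m \geq 20$, whatever the values of $n$, $\lambda$ and $\varepsilon$.
The gap grows with $m$, so a larger absolute constant would not help.
Replacing $\bD_2$ by $\bDt_2$ is not enough either, since the bound still fails for $m \geq 40$ and $\tau \leq 1/80$.
For $1/m \leq \tau \leq 2$, the factor $2/\tau$ in~\eqref{eq:corrected} cannot be lowered to $1/(60\tau)$.
These conclusions concern statements that cover all dimensions, as~\eqref{eq:claim} does.
We make no claim of optimality for a fixed small $d$.

The extra factor matters only for small $\lambda$.
Under the sample size condition in~\eqref{eq:claim} we have $\tau \geq \lambda\sqrt{\frac83 n\log(m/\delta)}$, so the factor equals one as soon as
\[
    \lambda \geq \sqrt{\frac{3}{2n\log(m/\delta)}} .
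\]
In this range $\Err \leq B(\bDt_2)$ holds for every sample, and for $d = 1$ this is exactly the inequality of~\cite{Source}.
Wang's regression bound~\cite{Wang} has a hypothesis of the same kind: it requires $\lambda$ to be at least of order $\sqrt{\log(m/\delta)/n}$.

Both corrections can be traced to~\cite[Appendix~A.3]{Source}.
The last of the four terms there is an average of copies of $\bu s$, whose second moment is $\one^\top\bDt_2\one$, so $\bD_2$ is probably a misprint.
The dependence on $\lambda$ is lost in the estimate of $\lambda_{\max}(\mathbf{R})$.
That estimate discards one regularized inverse, and then bounds the trace of the empirical second moment matrix of the features by $1/m$, although this trace has mean $\kappa^2/2$.

\section{Conclusion}
\label{sec:conclusion}
The exact and RFF score matching solutions satisfy the same linear equation for their feature coefficients, once with an expectation and once with a sample mean.
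Under a sixth moment assumption, subtracting the two equations gives a pointwise mean squared error of order $1/m$ for any fixed sample and any $\lambda > 0$.
This yields the bound of~\cite{Source} with two corrections, both of which are needed in high dimension.

\appendix
\section{Technical Results}
\label{sec:technical}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof_main}
Put
\[
    e = \hat\theta - \theta, \quad
    \bz = \Eh[\bu e], \quad
    X = (\Eh - \E)[\theta\phi(\x)], \quad
    \bY = (\Eh - \E)[\bu\theta].
\]
Subtracting~\eqref{eq:exact} from~\eqref{eq:rff} gives
\[
    f_{n, m}^*(\x) - f_n^*(\x) = X + \Eh[e\phi(\x)],
    \qquad
    te = -\bu^\top(\bz + \bY).
\]
Multiply the second identity by $e$ and apply $\Eh$:
\[
    t\,\Eh e^2 = -\bz^\top(\bz + \bY)
    = \tfrac14\|\bY\|^2 - \|\bz + \tfrac12\bY\|^2 \leq \tfrac14\|\bY\|^2 .
\]
Since $(y + y')^2 \leq \frac43 y^2 + 4y'^2$ for real $y, y'$, and $\phi^2 \leq 2$, the first identity and the Cauchy--Schwarz inequality give
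\[
    \big(f_{n, m}^*(\x) - f_n^*(\x)\big)^2
    \leq \frac43 X^2 + 8\,\Eh e^2
    \leq \frac43 X^2 + \frac{2}{t}\|\bY\|^2 .
\]
The function $\theta$ does not depend on the drawn features.
Thus $X$ and $\bY$ are centered means of $m$ independent, identically distributed terms, and
\[
    \E_{\bm W}X^2 \leq \frac1m\E\big[\phi(\x)^2\theta^2\big], \qquad
    \E_{\bm W}\|\bY\|^2 \leq \frac1m\E\big[\|\bu\|^2\theta^2\big].
\]
For fixed $\w$, the function $\theta$ is a linear combination of $\cos b$ and $\sin b$, say $\rho\cos(b + \gamma)$.
By~\eqref{eq:phase}, $\E_b[\phi(\x)^2\theta^2] \leq \frac34\rho^2 = \frac32\E_b\theta^2$.
This proves~\eqref{eq:first}.

Next, $t\theta = \bu^\top\ba - s$ and $\E[\bu s] = (\partial\partial\bK + t\bI)\ba$, so
\begin{align*}
    t^2\,\E\theta^2 &= \E s^2 - \ba^\top\partial\partial\bK\ba - 2t\|\ba\|^2
        \leq \one^\top\partial^2\partial^2\bK\one, \\
    t^2\,\E\big[\|\bu\|^2\theta^2\big]
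        &\leq 2\,\E\big[\|\bu\|^2\big((\bu^\top\ba)^2 + s^2\big)\big]
        = 2\big(\ba^\top\bD_1\ba + \one^\top\bDt_2\one\big).
\end{align*}
This proves~\eqref{eq:second}.
Averaging over $\x$ gives~\eqref{eq:corrected}, because $2/t = (2/\tau)(\varepsilon + 1/m)$ and all terms of $B(\bDt_2)$ are nonnegative.

Finally, let $d = 1$.
For $w \neq 0$, the shift $b \mapsto b + \pi/2$ sends $(\bu, \bv)$ to $(\bv/w, -w\bu)$, and hence $\|\bv\|^2\bu\bu^\top$ to $\|\bu\|^2\bv\bv^\top$.
For $w = 0$ both matrices vanish.
The shift preserves the law of $b$ modulo $2\pi$, so $\bD_2 = \bDt_2$.
\qed

\subsection{Proof of Proposition~\ref{prop:counter}}
\label{sec:proof_counter}
Let $c = 8m\lambda/\kappa^2$ and $\w \sim \mathcal{N}(\mathbf{0}, \frac{c}{d}\bI)$, so that
\[
    k(\x, \y) = \frac{\kappa^2}{2}\exp\Big(-\frac{c}{2d}\|\x - \y\|^2\Big).
\]
Write $L = \E_{\bm W}(f_{n, m}^*(\x) - f_n^*(\x))^2$, and let $Q$ be the right-hand side of the inequality in the proposition.
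We first compare $L$ and $Q$ at $\x_1 = \dots = \x_n = \x = \mathbf{0}$, and then perturb the points.

\paragraph{The error at the origin}
Here $\phi(\mathbf{0}) = \kappa\cos b$ and
\[
    \bu_{a, i} = -\kappa w_i\sin b, \qquad
    \bv_{a, i} = -\kappa w_i^2\cos b, \qquad
    s = -n\kappa\|\w\|^2\cos b .
\]
Hence $\E[\bu s] = \mathbf{0}$, $\ba = \mathbf{0}$, and $f_n^*(\mathbf{0}) = \kappa^2 c/(2\lambda) = 4m$.

Put $G_{jl} = \w_j^\top\w_l/c$ and $\hat\theta_j = \hat\theta(\w_j, b_j)$.
Equation~\eqref{eq:rff}, evaluated at the $j$-th feature and divided by $t$, reads
\[
    \hat\theta_j + 8\sum_{l = 1}^m G_{jl}\sin b_j\sin b_l\,\hat\theta_l
    = \frac{8m}{\kappa}\,G_{jj}\cos b_j .
\]
Realize the frequencies for all $d$ as $\w_j = \sqrt{c/d}\,(\xi_{j1}, \ldots, \xi_{jd})$, using one array of independent standard normal variables.
By the strong law of large numbers, the $m \times m$ matrix $(G_{jl})$ tends to the identity almost surely as $d \to \infty$.
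The limiting system is diagonal and invertible, so almost surely
\[
    f_{n, m}^*(\mathbf{0}) = \frac{\kappa}{m}\sum_{j = 1}^m\hat\theta_j\cos b_j
    \;\longrightarrow\;
    Z = \sum_{j = 1}^m\frac{8\cos^2 b_j}{1 + 8\sin^2 b_j}.
\]
Each summand of $Z$ equals $9/(1 + 8\sin^2 b_j) - 1$.
The elementary integral $\E_b(1 + A\sin^2 b)^{-1} = (1 + A)^{-1/2}$ with $A = 8$ shows that $Z$ has mean $2m$.
By Fatou's lemma and Jensen's inequality,
\[
    \liminf_{d \to \infty} L \geq (2m - 4m)^2 = 4m^2 .
\]

\paragraph{The bounds at the origin}
Using $\E_b[\sin^2 b\cos^2 b] = 1/8$ and the Gaussian moments, we get
\begin{align*}
    \one^\top\partial^2\partial^2\bK\one
        &= \frac{n^2\kappa^2}{2}\,\E\|\w\|^4
         = \frac{n^2\kappa^2c^2}{2}\cdot\frac{d + 2}{d}, \\
    \one^\top\bD_2\one
        &= \frac{n^3\kappa^4}{8}\,\E\Big[\sum_i w_i^4\Big(\sum_i w_i\Big)^2\Big]
         = \frac{n^3\kappa^4c^3}{8}\cdot\frac{3d + 12}{d^2}, \\
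    \one^\top\bDt_2\one
        &= \frac{n^3\kappa^4}{8}\,\E\|\w\|^6
         = \frac{n^3\kappa^4c^3}{8}\cdot\frac{(d + 2)(d + 4)}{d^2}.
\end{align*}
Since $\ba = \mathbf{0}$ and $c = 8m\lambda/\kappa^2$, it follows that as $d \to \infty$
\[
    B(\bD_2) \to \frac{64m}{\kappa^2}, \qquad
    B(\bDt_2) \to \frac{64m}{\kappa^2}(1 + 2\tau m).
\]
Thus $Q \to 16m^2/(5\kappa^2) < 4m^2$, and $L > Q$ for all sufficiently large $d$.

\paragraph{Gaussian data}
Fix such a $d$.
As functions of $(\x_1, \ldots, \x_n, \x)$, the quantity $Q$ is continuous by dominated convergence, and $L$ is lower semicontinuous by Fatou's lemma.
So there are numbers $L_0 > Q_0 > 0$ and a ball $U$ around the origin such that $L \geq L_0$ and $Q \leq Q_0$ whenever all $n + 1$ points lie in $U$.

Let $p_0 = \mathcal{N}(\mathbf{0}, \sigma^2\bI)$, with $\sigma > 0$ so small that the mass $q$ of $U$ satisfies $qL_0 > Q_0$ and $q^n \geq 1 - \eta$.
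With probability $q^n$ the whole sample lies in $U$.
In that case $\Err = \E_{\x}L \geq qL_0 > Q_0 \geq Q$.
\qed

\end{document}
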